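# A Uniform Efficiency Bound for Ridge and Linear Ridge Estimators of High-Dimensional Normal Precision Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear ridge estimator of a precision matrix has three parameters, whereas a rotation-equivariant estimator may use an arbitrary function of the sample eigenvalues. This paper asks how much the restriction can cost. We use the loss $p^{-1}\|\Omega\Sigma-I\|_F^2$ and measure an estimator by its gain, the reduction in risk from that of the zero matrix. For normal data, we obtain a closed-form upper bound on the gain of every rotation-equivariant estimator, valid for every sample size $N$, dimension $p$ and covariance matrix $\Sigma$. We then construct a data-driven ridge estimator which attains at least the fraction $27/32-O(N^{-1/2})$ of this bound, uniformly in $p$ and $\Sigma$. In the large-dimensional limit, $27/32$ is the exact worst-case fraction of the bound attained by the best linear ridge estimator with nonnegative coefficients. The worst-case efficiency of that estimator relative to optimal nonlinear shrinkage lies between $27/32$ and $9/10$.

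*Key words and phrases:* Cramér-Rao inequality, efficiency, linear ridge estimator, nonlinear shrinkage, precision matrix, random matrix theory, rotation-equivariant estimators.

## 1 Introduction

When nothing is known about the eigenvectors of a large covariance matrix $\Sigma$, its inverse is usually estimated by keeping the eigenvectors of the sample covariance matrix $S$ and modifying the eigenvalues. There are two main approaches. The first fixes a small parametric family and tunes it. Examples are the ridge estimator of Wang, Pan, Tong and Zhu (2015), the linear shrinkage estimator of Bodnar, Gupta and Parolya (2016), and the linear ridge estimator

$$\Omega^{LR}=\alpha(S+\gamma I)^{-1}+\beta I$$

of Ito and Kubokawa (2015). The second is nonlinear shrinkage, which optimizes over all functions of the eigenvalues; see Ledoit and Péché (2011) and Ledoit and Wolf (2012, 2021).

Ito and Kubokawa (2015) developed both approaches under the loss $p^{-1}\|\Omega\Sigma-I\|_F^2$. In their simulations, with population eigenvalues in $[1,10]$, the linear ridge estimator was about as good as nonlinear shrinkage. One may suspect that this is due to the mild design. If the spectrum has many clusters on very different scales, three parameters would seem too few. We therefore ask whether the linear ridge family always achieves a fixed fraction of what any rotation-equivariant estimator can achieve.

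To our knowledge, later work does not address this question. Bodnar and Parolya (2024) and Stark and Dörnemann (2026) treat optimal tuning within ridge families. Bodnar, Derumigny and Parolya (2026) reach the nonlinear optimum with matrix polynomials of increasing order, when $p/N$ converges and the population eigenvalues stay away from zero and infinity. Comparisons between families are better known in regression. There, Dhillon, Foster, Kakade and Ungar (2013) bound the risk of a principal component estimator by four times that of ridge regression, and Stark, Köstenberger and Dörnemann (2026) give conditions for ridge regression to be the optimal spectral filter.

To state the answer, let $G(\Omega)=p-E\|\Omega\Sigma-I\|_F^2$, which we call the gain of $\Omega$. Let $G^*$ be its supremum over rotation-equivariant estimators, including those designed with knowledge of the eigenvalues of $\Sigma$. Put

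$$\overline G=\frac{ND}{N-D},\qquad D=\mathrm{tr}\,[\Sigma(\Sigma+\tau I)^{-1}],\qquad \tau=\frac{\mathrm{tr}\,\Sigma}{N}. \tag{1.1}$$

For normal data, we construct a ridge estimator $\widehat\Omega=\widehat\alpha(S+\widehat\gamma I)^{-1}$, computed from the data alone, such that

$$\Big(\frac{27}{32}-\frac{C}{\sqrt N}\Big)\overline G\ \le\ G(\widehat\Omega)\ \le\ G^*\ \le\ \overline G \tag{1.2}$$

for all $N\ge N_0$, all $p$ and all positive definite $\Sigma$. Here $C$ and $N_0$ are absolute constants, and there is no condition on $p/N$ or on the condition number. Thus, for large $N$, one ridge term secures more than 84% of the attainable gain, and the elementary formula (1.1) determines that gain to the same accuracy.

Section 2 describes the problem and the limit theorem used for comparison with nonlinear shrinkage. Section 3 gives the upper bound, the suggested estimator and the sharpness of the constant. Examples and remarks follow in Sections 4 and 5, and the longer proofs are in the Appendix.

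## 2 Basic Framework

### 2.1 Setup of the problem

Let $Y$ be an $N\times p$ matrix whose rows are independently distributed as $\mathcal N_p(0,\Sigma)$, where $\Sigma$ has eigenvalues $t_1,\dots,t_p>0$. Let $S=N^{-1}Y^{\mathrm T}Y$ and $K=N^{-1}YY^{\mathrm T}$. The eigenvalues $k_1,\dots,k_N$ of $K$ are the nonzero eigenvalues of $S$, supplemented by zeros when $p<N$.

An estimator $\Omega=\Omega(Y)$ of $\Sigma^{-1}$ is evaluated under the Frobenius loss $p^{-1}\|\Omega\Sigma-I\|_F^2$. Its risk is $1-G(\Omega)/p$, where

$$G(\Omega)=G(\Omega;\Sigma)=E\big[2\,\mathrm{tr}\,(\Omega\Sigma)-\mathrm{tr}\,(\Omega\Sigma^2\Omega^{\mathrm T})\big]. \tag{2.1}$$

The zero matrix has gain $0$, and $\Sigma^{-1}$ has gain $p$. We put $G(\Omega)=-\infty$ when the risk is infinite.

The estimator is rotation-equivariant if $\Omega(YW)=W^{\mathrm T}\Omega(Y)W$ for all orthogonal $W$. Let $G^*$ be the supremum of (2.1) over such estimators at the given $\Sigma$. We call $G(\Omega)/G^*$ the efficiency of $\Omega$.

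### 2.2 Preliminary results in the random matrix theory

The following result is needed only for Theorem 3. Suppose that $p/N\to y\in(0,1)\cup(1,\infty)$ and that the $t_l$ stay in a compact subset of $(0,\infty)$. Suppose also that their empirical distribution converges to a distribution $H$ whose support consists of finitely many closed intervals or points. Let $F$ be the limiting spectral distribution of $S$.

By Ledoit and Péché (2011) and Theorem 1 of Ito and Kubokawa (2015), there are nonnegative functions $\delta$ and $\phi$, depending only on $(y,H)$, such that

$$\frac1p\mathrm{tr}\,[a(S)\Sigma]\to\int a\delta\,dF,\qquad \frac1p\mathrm{tr}\,[a(S)\Sigma^2]\to\int a\phi\,dF \tag{2.2}$$

almost surely for every bounded continuous function $a$. By bounded convergence,

$$\frac1pG(a(S))\to r(a)\equiv\int(2a\delta-a^2\phi)\,dF .$$

The supremum of $r(a)$ over such functions is $r^{LW}=\int\delta^2/\phi\,dF$. This is the limiting gain per coordinate of the optimal nonlinear shrinkage rule $a=\delta/\phi$, which Ito and Kubokawa call the Ledoit-Wolf type estimator.

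## 3 Efficiency of Ridge Estimation of the Precision Matrix

### 3.1 Upper bound for the gain

Since $D<\sum_l t_l/\tau=N$, the quantity $\overline G$ in (1.1) is positive and finite.

**Theorem 1** *For normal data, every $N\ge1$, every $p\ge1$ and every positive definite $\Sigma$, we have $G^*\le\overline G$. Moreover, for any estimator $\Omega$, equivariant or not, the average of $G(\Omega;W^{\mathrm T}\Sigma W)$ over Haar-distributed $W$ is at most $\overline G$.*

The proof, in the Appendix, applies the Cramér-Rao inequality to the rotation in each plane spanned by two population eigenvectors. Information inequalities of this equivariant type were developed for principal component analysis by Wahl (2022). The feature of the present loss is that it cancels the eigenvalue gaps in the Fisher information, which leaves a bound in closed form.

### 3.2 Ridge estimator and the constant 27/32

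For $\lambda>0$, define

$$\sigma_l=\frac{t_l}{\mathrm{tr}\,\Sigma},\quad w_l=\frac{\lambda\tau}{t_l+\lambda\tau},\quad m=\sum_l\sigma_lw_l,\quad \overline m=1-m,\quad q=\sum_l\sigma_lw_l(1-w_l).$$

The weights $\sigma_l$ sum to one, so $0<m<1$ and $0<q\le m\overline m\le1/4$. At $\lambda=1$ we have $m=D/N$. Let

$$g(\lambda)=\frac{m^2(\lambda-q)}{\lambda\{m\overline m+(\lambda-1)q\}}. \tag{3.1}$$

When $\lambda>m$, we associate with $\lambda$ the ridge parameters

$$\gamma=(\lambda-m)\tau,\qquad \alpha=\frac{m(\lambda-m)(\lambda-q)}{\lambda\{m\overline m+(\lambda-1)q\}}. \tag{3.2}$$

**Lemma 1** *Fix $\gamma_0>0$, and suppose that $\lambda-m\ge\gamma_0$ and $\lambda\le1/\gamma_0$. Let $R=\gamma(S+\gamma I)^{-1}$. For normal data, as $N\to\infty$,*

$$\begin{aligned}
E\,\mathrm{tr}\,(R\Sigma)&=N\tau m\,\{1+O(N^{-1/2})\},\\
E\,\mathrm{tr}\,(R\Sigma^2)&=N\tau^2\lambda\overline m\,\{1+O(N^{-1/2})\},\\
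E\,\mathrm{tr}\,(R^2\Sigma^2)&=N\tau^2\{m^2/g(\lambda)\}\{1+O(N^{-1/2})\},
\end{aligned}$$

*with constants depending only on $\gamma_0$. Hence the gain of $\alpha(S+\gamma I)^{-1}$ is $Ng(\lambda)\{1+O(N^{-1/2})\}$.*

The leading terms are the familiar ones of the random matrix theory, and the proof uses the leave-one-out method of Silverstein and Bai (1995). We need relative errors which are uniform in $p$ and $\Sigma$, in the spirit of the results of Cheng and Montanari (2024) for regression.

The next lemma shows that a single value of $\lambda$ works for every spectrum. For this value $\lambda-m>2/3$, so Lemma 1 always applies.

**Lemma 2** *For every $N$, $p$ and $\Sigma$, we have $Ng(5/3)\ge(27/32)\,\overline G$.*

*Proof.* Let $\lambda=5/3$ and $u=q/(\lambda m\overline m)\in(0,1/\lambda]$. By the Cauchy-Schwarz inequality,

$$1-\frac DN=\sum_l\frac{\sigma_lt_l}{t_l+\tau}=\sum_l\frac{\lambda\sigma_l(1-w_l)}{\lambda-(\lambda-1)w_l}\ \ge\ \frac{\lambda\overline m^{\,2}}{\lambda\overline m-(\lambda-1)q}.$$

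Since $\overline G/N=(1-D/N)^{-1}-1$, this gives

$$\frac{\overline G}{N}\le\frac m{\overline m}\Big(1-\frac{2u}3\Big).$$

On the other hand, (3.1) and $m\overline m\le1/4$ give

$$g(5/3)=\frac m{\overline m}\cdot\frac{1-m\overline mu}{1+10u/9}\ \ge\ \frac m{\overline m}\cdot\frac{1-u/4}{1+10u/9}.$$

The assertion now follows from the identity

$$1-\frac u4-\frac{27}{32}\Big(1-\frac{2u}3\Big)\Big(1+\frac{10u}9\Big)=\frac58\Big(u-\frac12\Big)^2. \qquad\square$$

### 3.3 The suggested estimator

Let $N\ge2$, $\lambda=5/3$ and $\widehat\tau=N^{-1}\mathrm{tr}\,S=N^{-1}\sum_ik_i$. Define $\widehat\gamma$ as the positive solution of

$$\frac1N\sum_{i=1}^N\frac1{k_i+\widehat\gamma}=\frac{3}{5\widehat\tau}. \tag{3.3}$$

In words, the harmonic mean of the $k_i+\widehat\gamma$ is $5/3$ times the arithmetic mean of the $k_i$. Almost surely the $k_i$ are not all equal, so the solution is unique and lies in $(2\widehat\tau/3,\,5\widehat\tau/3)$. Put

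$$\widehat m=\frac53-\frac{\widehat\gamma}{\widehat\tau},\qquad \widehat q=\frac53\Big[1-\frac{\{\sum_i(k_i+\widehat\gamma)^{-1}\}^2}{N\sum_i(k_i+\widehat\gamma)^{-2}}\Big].$$

Then $0<\widehat m<1$ and $0\le\widehat q<\lambda$. Let $\widehat\alpha$ be obtained by substituting $\widehat m$, $1-\widehat m$ and $\widehat q$ in (3.2). The suggested estimator is

$$\widehat\Omega=\widehat\alpha(S+\widehat\gamma I)^{-1}. \tag{3.4}$$

Its computation requires only the root of one monotone equation.

**Theorem 2** *There are absolute constants $C$ and $N_0$ such that, for normal data, all $N\ge N_0$, all $p\ge1$ and all positive definite $\Sigma$,*

$$\Big|\frac{G(\widehat\Omega)}{Ng(5/3)}-1\Big|\le\frac C{\sqrt N}.$$

*Consequently (1.2) holds, and the efficiency of $\widehat\Omega$ is at least $27/32-C/\sqrt N$.*

The difficulty in the proof is that $m$ or $\overline m$ may be very small. The first case occurs when a few eigenvalues carry the trace, and the second when the spectrum is flat and $p$ far exceeds $N$. We show that $\widehat m$ and $\widehat q$ have errors of order $m\overline m/\sqrt N$, which covers both cases.

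### 3.4 Comparison of the linear ridge and Ledoit-Wolf type estimators

In the setting of Section 2.2, let $r^{LR}$ be the supremum of $r(a)$ over

$$a(x)=\frac{\alpha}{x+\gamma}+\beta,\qquad \alpha\ge0,\ \beta\ge0,\ \gamma>0,$$

and let $r^{ridge}$ be the supremum with $\beta=0$. Put $d=\lim D/N$ and $\overline r=\lim\overline G/p=d/\{y(1-d)\}$.

**Theorem 3** *For every $(y,H)$ as in Section 2.2,*

$$\max\Big\{\frac{27}{32},\ 1-d(1-d)\Big\}\,\overline r\ \le\ r^{ridge}\le r^{LR}\le r^{LW}\le\overline r. \tag{3.5}$$

*Taking infima over all such $(y,H)$, we have*

$$\inf\frac{r^{ridge}}{\overline r}=\inf\frac{r^{LR}}{\overline r}=\frac{27}{32},\qquad \frac{27}{32}\le\inf\frac{r^{LR}}{r^{LW}}<\frac9{10}. \tag{3.6}$$

Thus neither optimal tuning of $\gamma$ nor the term $\beta I$ improves the guaranteed fraction of the upper bound. Since $d\le y$, (3.5) also shows that the efficiency of the best ridge estimator tends to one as $y\to0$, uniformly in $H$. Theorem 3 is a statement about functionals of $(y,H)$, so it applies equally to any non-normal model in which (2.2) holds with the same limits.

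## 4 Illustrative Examples

**[1] Identity matrix.** If $\Sigma=I$, then $\overline G=p=G^*$, so Theorem 1 holds with equality. If also $p/N=3/5$, then at $\lambda=5/3$ we have $m=1/2$, $q=1/4$ and $Ng(5/3)=(17/20)p$. Up to $O(N^{-1/2})$, the worst-case efficiency of (3.4) therefore lies between $27/32=0.84375$ and $17/20=0.85$.

**[2] One dominant eigenvalue.** Let $\Sigma=\mathrm{diag}(1,\eta,\dots,\eta)$ and $\eta\to0$. Then $D\to N/(N+1)$ and $\overline G\to1$. By Theorem 1, the maximum risk of any estimator is at least $1-1/p$, however large $N$ is. The maximum risk thus hardly separates a good estimator from the zero matrix, which is one reason to compare gains at each $\Sigma$.

**[3] Polynomial decay.** Let $t_l=l^{-\kappa}$ for a fixed $\kappa>1$. Then $\tau\asymp1/N$ and $D\asymp\min(p,N^{1/\kappa})$. By (1.2), $G^*\asymp\min(p,N^{1/\kappa})$ for large $N$.

**[4] Linear shrinkage.** The family $\alpha S^{-1}+\beta I$ with constants $\alpha,\beta\ge0$ has no positive efficiency bound. Take $p\ge3$, $N=2p$ and $\Sigma=\mathrm{diag}(p,1,\dots,1,p^{-2})$. Then $1/2\le\tau\le1$, so $\overline G\ge D\ge(p-2)/2$.

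Because the cross term in (2.1) is nonpositive, the gain is at most $G(\alpha S^{-1})+G(\beta I)$. Here $G(\beta I)\le(\mathrm{tr}\,\Sigma)^2/\mathrm{tr}\,\Sigma^2\le4$. Since $E[S^{-1}]$ is proportional to $\Sigma^{-1}$, inequality (A.1) below applies to $\alpha S^{-1}$ with $\omega_l=b/(pt_l)$, and gives $G(\alpha S^{-1})\le2b-b^2/2\le2$. Hence linear shrinkage gains at most $6$, while (3.4) gains an amount of order $p$.

## 5 Concluding Remarks

For normal data and large $N$, the best equivariant gain under the Frobenius loss is determined by (1.1) up to a factor of essentially $27/32$. A ridge estimator achieves this fraction uniformly over dimensions and covariance matrices. Nonlinear shrinkage can therefore increase the limiting gain of the best ridge estimator by at most $5/27$, or about 18.5%. By (3.6), for some spectra it increases the gain of the best linear ridge estimator by more than 11%.

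We have not found the exact worst-case value of $r^{LR}/r^{LW}$ within the interval $[27/32,\,9/10)$. Theorem 3 shows that raising the lower end requires an upper bound sharper than Theorem 1.

Our results compare gains, and they do not bound ratios of risks. Theorems 1 and 2 use normality. Finally, the guarantees concern the linear ridge family and the estimator (3.4). We have not analyzed the particular truncated plug-in rule of Ito and Kubokawa (2015).

## A Appendix

By equivariance, we take $\Sigma$ to be diagonal throughout.

### A.1 Proof of Theorem 1

Let $\Omega$ be equivariant with finite risk, so that its entries are square integrable. Put $\omega_l=E[\Omega_{ll}]$. For $l\ne j$, let $W_\theta=\exp\{\theta(e_le_j^{\mathrm T}-e_je_l^{\mathrm T})\}$ and $\Sigma_\theta=W_\theta^{\mathrm T}\Sigma W_\theta$. Equivariance gives

$$E_{\Sigma_\theta}[\Omega]=W_\theta^{\mathrm T}E_\Sigma[\Omega]W_\theta .$$

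We differentiate the $(l,j)$ entry at $\theta=0$. This may be done under the expectation, since for small $\theta$ the derivative of the likelihood ratio is dominated by a square integrable function. The score is $NS_{lj}(1/t_j-1/t_l)$, which has variance $N(t_l-t_j)^2/(t_lt_j)$. The derivative of the right side is $\omega_l-\omega_j$. By the Cauchy-Schwarz inequality,

$$t_lt_j(\omega_l-\omega_j)^2\le N(t_l-t_j)^2E[\Omega_{lj}^2].$$

The same inequality holds with $\Omega_{jl}$ on the right. Since $(t_l-t_j)^2\le t_l^2+t_j^2$, we obtain

$$t_j^2E[\Omega_{lj}^2]+t_l^2E[\Omega_{jl}^2]\ge N^{-1}t_lt_j(\omega_l-\omega_j)^2 .$$

Put $b=\sum_lt_l\omega_l$. The sum of the right side over $l<j$ equals $\tau\sum_lt_l\omega_l^2-b^2/N$. Together with $E[\Omega_{ll}^2]\ge\omega_l^2$, this gives

$$G(\Omega)\le2b-\sum_lt_l(t_l+\tau)\omega_l^2+\frac{b^2}N. \tag{A.1}$$

The Cauchy-Schwarz inequality also gives $b^2\le D\sum_lt_l(t_l+\tau)\omega_l^2$. Therefore

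$$G(\Omega)\le2b-b^2\Big(\frac1D-\frac1N\Big)\le\overline G .$$

Now let $\Omega$ be any estimator whose risk has a finite average over the matrices $W^{\mathrm T}\Sigma W$. The Haar average $\int W\Omega(YW)W^{\mathrm T}dW$ is equivariant. By convexity of the loss, its risk at $\Sigma$ is at most that average risk. This proves the second assertion. $\square$

### A.2 Proof of Lemma 1

By rescaling, assume that $\tau=1$. Then $\sigma_l=t_l/N$, $\gamma=\lambda-m$ and $t_lw_l=\lambda(1-w_l)$. Also, $1-w_l$ is comparable to $\min(1,t_l)$. Put $\varepsilon=N^{-1/2}$.

For a deterministic $b>0$, write $Z=O_*(b)$ if, for every $r\ge1$, there are constants $C_r$ and $N_r$ such that $(E|Z|^r)^{1/r}\le C_rb$ for all $N\ge N_r$. These constants may depend only on $r$ and $\gamma_0$. Such bounds can be multiplied by Hölder's inequality and summed by Minkowski's inequality. We repeatedly use the fact that the $L^r$ norm of a centered Gaussian quadratic form is at most $C_r$ times its standard deviation.

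Write $K=N^{-1}\sum_lt_lz_lz_l^{\mathrm T}$, where the $z_l$ are independent $\mathcal N_N(0,I)$ vectors. For a set $J$ of at most two indices, let $K_J$ be this sum without the terms in $J$, and put

$$P_J=(K_J+\gamma I)^{-1},\qquad s_J=N^{-1}\mathrm{tr}\,P_J,\qquad v_J=N^{-1}\mathrm{tr}\,P_J^2 .$$

The subscript is omitted when $J$ is empty. For $l\in J$, let

$$\xi_{l,J}=N^{-1}z_l^{\mathrm T}P_Jz_l,\qquad \eta_{l,J}=N^{-1}z_l^{\mathrm T}P_J^2z_l .$$

When $J=\{l\}$, we use the single subscript $l$.

**Step 1: Basic estimates.** The Sherman-Morrison formula gives $Pz_l=P_lz_l/(1+t_l\xi_l)$. Computing $\mathrm{tr}\,(KP)$ and $\mathrm{tr}\,(KP^2)$, we get

$$1-\gamma s=\sum_l\frac{\sigma_l\xi_l}{1+t_l\xi_l},\qquad s-\gamma v=\sum_l\frac{\sigma_l\eta_l}{(1+t_l\xi_l)^2}. \tag{A.2}$$

The same formula and $\|P_J\|\le1/\gamma$ give

$$0\le s_l-s=\frac{t_l\eta_l}{N(1+t_l\xi_l)}\le\frac{\min(1,t_l\xi_l)}{N\gamma},\qquad 0\le v_l-v\le\frac2\gamma(s_l-s). \tag{A.3}$$

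Removing a second term likewise changes $s$ and $v$ by $O(1/N)$. Since $z_l$ is independent of $P_J$ for $l\in J$, it follows that

$$\xi_{l,J}=s+O_*(\varepsilon),\qquad \eta_{l,J}=v+O_*(\varepsilon). \tag{A.4}$$

We also have $1/\xi_{l,J}=O_*(1)$. Indeed, by the Cauchy-Schwarz inequality,

$$\frac1{\xi_{l,J}}\le\frac N{|z_l|^2}\cdot\frac{z_l^{\mathrm T}(K_J+\gamma I)z_l}{|z_l|^2},$$

and, given $z_l$, the last factor is distributed as $\gamma+\sum_{j\notin J}\sigma_j\chi^2_{1,j}$.

Let $\Psi(x)=\gamma x+\sum_l\sigma_lx/(1+t_lx)$ for $x\ge0$. Then $\Psi(1/\lambda)=1$ and $\Psi'\ge\gamma$. Each function $x/(1+t_lx)$ is 1-Lipschitz, so (A.2) and (A.4) give $\Psi(s)=1+O_*(\varepsilon)$. Hence $s=1/\lambda+O_*(\varepsilon)$. Since $t_l/(1+t_l\xi)\le\min(t_l,1/\xi)$, we obtain

$$\frac1{1+t_l\xi_{l,J}}=w_l\Big\{1+\frac{t_l(1/\lambda-\xi_{l,J})}{1+t_l\xi_{l,J}}\Big\}=w_l\big\{1+O_*((1-w_l)\varepsilon)\big\}. \tag{A.5}$$

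**Step 2: Refined estimates of $s$ and $v$.** Substitute (A.5) in (A.2), and use $\gamma+m=\lambda$ and $\sum_l\sigma_lw_l^2=m-q$. This yields

$$\begin{aligned}
\lambda s-1&=\sum_l\sigma_lw_l(s-\xi_l)+O_*(q\varepsilon),\\
(\lambda-q)v-s&=\sum_l\sigma_lw_l^2(v-\eta_l)+O_*(q\varepsilon).
\end{aligned}$$

Put $s_0=1/\lambda$ and $v_0=1/\{\lambda(\lambda-q)\}$, and note that $\lambda-q\ge\gamma$. By (A.4),

$$s=s_0+O_*(m\varepsilon),\qquad v=v_0+O_*(m\varepsilon). \tag{A.6}$$

Moreover, $E[\xi_l]=E[s_l]$ and $E[\eta_l]=E[v_l]$. By (A.3), the expectations of $s-\xi_l$ and $v-\eta_l$ are therefore $O((1-w_l)/N)$. Hence

$$E[s]=s_0+O(q\varepsilon),\qquad E[v]=v_0+O(q\varepsilon). \tag{A.7}$$

**Step 3: The three traces.** From $R=I-N^{-1}Y^{\mathrm T}PY$ we have $R_{ll}=1/(1+t_l\xi_l)$. Thus (A.5) gives

$$\mathrm{tr}\,(R\Sigma)=Nm\{1+O_*(\varepsilon)\},\qquad \mathrm{tr}\,(R\Sigma^2)=N\lambda\overline m\{1+O_*(\varepsilon)\}. \tag{A.8}$$

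Differentiating the identity $[(S+\gamma I)^{-1}]_{ll}=1/\{\gamma(1+t_l\xi_l)\}$ in $\gamma$, we find

$$(R^2)_{ll}=\frac{1+t_l\zeta_l}{(1+t_l\xi_l)^2},\qquad \zeta_l=N^{-1}z_l^{\mathrm T}K_lP_l^2z_l .$$

Given $K_l$, the variable $\zeta_l$ is a nonnegative quadratic form. By (A.4)–(A.6), its conditional mean is

$$\frac1N\mathrm{tr}\,(K_lP_l^2)=\sum_{j\ne l}\frac{\sigma_j\eta_{j,\{j,l\}}}{(1+t_j\xi_{j,\{j,l\}})^2}=(m-q-\sigma_lw_l^2)v_0+O_*(m\varepsilon).$$

In particular, $\zeta_l=O_*(m)$. We also have

$$\sum_l\sigma_lt_lw_l^2=\lambda q,\qquad \sum_l\sigma_lt_l^2w_l^2=\lambda^2(\overline m-q),\qquad \sum_l\sigma_l^2t_l^2w_l^4\le\frac{\lambda^3q}N .$$

Together with (A.5) and $q\le m\overline m$, these relations give

$$\mathrm{tr}\,(R^2\Sigma^2)=O_*(Nm\overline m) \tag{A.9}$$

and

$$N^{-1}E\,\mathrm{tr}\,(R^2\Sigma^2)=\lambda q+\lambda^2(\overline m-q)(m-q)v_0+O(m\overline m\varepsilon).$$

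The main term equals $\lambda\{m\overline m+(\lambda-1)q\}/(\lambda-q)=m^2/g(\lambda)$, which is comparable to $m\overline m$. This proves the three formulas. The statement about the gain follows because $\alpha/\gamma=g(\lambda)/m$. $\square$

### A.3 Proof of Theorem 2

We keep the notation of Section A.2, with $\tau=1$ and $\lambda=5/3$. We may take $\gamma_0=3/5$, so all constants are now absolute.

**Step 1: Dispersion of the eigenvalues of $K$.** By the definition of $\overline m$,

$$\sum_{t_l\le1}t_l^2+\sum_{t_l>1}t_l\le CN\overline m,\qquad \sum_l\sigma_l^2\le C\overline m. \tag{A.10}$$

Since $\widehat\tau=\sum_l\sigma_l|z_l|^2/N$, we have

$$\widehat\tau-1=O_*(\overline m^{1/2}\varepsilon),\qquad 1/\widehat\tau=O_*(1). \tag{A.11}$$

For the second bound, Jensen's inequality shows that the negative moments of a convex combination of $\chi^2_n/n$ variables are at most those of a single one.

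Let $Q=\sum_i\min\{|k_i-1|,(k_i-1)^2\}$. We claim that

$$Q=O_*(N\overline m). \tag{A.12}$$

Write $K-I=A+B$, where $A$ and $B$ are the sums of $N^{-1}t_l(z_lz_l^{\mathrm T}-I)$ over $t_l\le1$ and $t_l>1$, respectively. Let $h_1,\dots,h_N$ be orthonormal eigenvectors of $K$. The inequality $\min\{|a+b|,(a+b)^2\}\le4a^2+2|b|$ gives

$$Q\le4\|A\|_F^2+2\sum_i|h_i^{\mathrm T}Bh_i|\le4\|A\|_F^2+2\sum_{t_l>1}t_l\Big(\frac{|z_l|^2}N+1\Big).$$

Each entry of $A$ is a centered quadratic form with variance at most $2N^{-2}\sum_{t_l\le1}t_l^2$. Thus (A.12) follows from (A.10).

**Step 2: Normalized spectral statistics.** For $x>0$, put

$$\widetilde s(x)=\frac1N\sum_i\frac1{k_i/\widehat\tau+x},\qquad \widetilde v(x)=\frac1N\sum_i\frac1{(k_i/\widehat\tau+x)^2}.$$

We show that

$$\widetilde s(\gamma)=s_0+O_*(m\overline m\varepsilon),\qquad \widetilde v(\gamma)=v_0+O_*(m\overline m\varepsilon). \tag{A.13}$$

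Since $\min(m,\overline m)\le2m\overline m$, it suffices to prove separately that the errors are $O_*(m\varepsilon)$ and $O_*(\overline m\varepsilon)$. Let $f(k)$ denote either $(k+\gamma)^{-1}$ or $(k+\gamma)^{-2}$.

For the first bound, note that

$$|f(k/\widehat\tau)-f(k)|\le C\,|1/\widehat\tau-1|\,\frac k{k+\gamma}.$$

By (A.6), $N^{-1}\sum_ik_i/(k_i+\gamma)=1-\gamma s=O_*(m)$. Hence (A.6) and (A.11) show that the errors are $O_*(m\varepsilon)$.

For the second bound, the functions $kf'(k)$ and $k^2f''(k)$ are bounded on $[0,\infty)$. Taylor's formula in $\log\widehat\tau$ therefore gives

$$\frac1N\sum_if(k_i/\widehat\tau)=\frac1N\sum_if(k_i)-\frac{\log\widehat\tau}N\sum_ik_if'(k_i)+O\big((\log\widehat\tau)^2\big).$$

The first two derivatives of $kf'(k)$ are also bounded. Expanding at $k=1$, we get

$$\frac1N\sum_ik_if'(k_i)=f'(1)+O\big(|\widehat\tau-1|+Q/N\big).$$

Moreover, $|\log\widehat\tau-(\widehat\tau-1)|\le(\widehat\tau-1)^2/\widehat\tau$. By (A.11) and (A.12), it follows that

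$$\frac1N\sum_if(k_i/\widehat\tau)=Z+O_*(\overline m\varepsilon),\qquad Z=\frac1N\mathrm{tr}\,f(K)-f'(1)(\widehat\tau-1).$$

Since $E[\widehat\tau]=1$, (A.7) shows that $E[Z]$ differs from $s_0$ or $v_0$, respectively, by $O(\overline m\varepsilon)$.

It remains to bound $Z-E[Z]$. The gradient of $Z$ with respect to $z_l$ is $2N^{-2}t_lMz_l$, where $M=f'(K)-f'(1)I$. The operator norm of $M$ satisfies $\|M\|^2\le C\min(1,Q)$. By (A.10) and (A.12),

$$|\nabla Z|^2\le\frac C{N^4}\Big\{Q\sum_{t_l\le1}t_l^2|z_l|^2+\sum_{t_l>1}t_l^2|z_l|^2\Big\}=O_*(\overline m^{\,2}/N).$$

For a smooth function of a standard normal vector, the Maurey-Pisier inequality states that $E|Z-E[Z]|^r\le C_rE|\nabla Z|^r$ for $r\ge1$ (Pisier, 1986). Hence $Z-E[Z]=O_*(\overline m\varepsilon)$, and (A.13) is proved.

**Step 3: Estimation of $m$ and $q$.** Let $\widetilde\gamma=\widehat\gamma/\widehat\tau=\lambda-\widehat m$, so that $\widetilde s(\widetilde\gamma)=1/\lambda$. The derivative of $1/\widetilde s$ is $\widetilde v/\widetilde s^{\,2}\ge1$, and $\widetilde s(\gamma)\ge1/(1+\gamma)$ by Jensen's inequality. Thus

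$$|\widehat m-m|=|\widetilde\gamma-\gamma|\le|1/\widetilde s(\gamma)-\lambda|=O_*(m\overline m\varepsilon). \tag{A.14}$$

On $[2/3,5/3]$, the function $\widetilde v$ is Lipschitz and bounded away from zero, with absolute constants. Since $\widehat q=\lambda-1/\{\lambda\widetilde v(\widetilde\gamma)\}$ and $q=\lambda-1/(\lambda v_0)$, we obtain

$$\widehat q-q=O_*(m\overline m\varepsilon). \tag{A.15}$$

From (A.11) and (A.14), we also have $\gamma/\widehat\gamma=1+O_*(\varepsilon)$.

**Step 4: Estimation of $\alpha$.** Write

$$\alpha=\frac{(\lambda-m)(\lambda-q)}{\lambda\{\overline m+(\lambda-1)q/m\}},$$

and let $\mathcal E$ be the event $|\widehat m-m|\le m\overline m/2$. On $\mathcal E$, we have $\widehat m\ge m/2$, $1-\widehat m\ge\overline m/2$ and

$$|\widehat q/\widehat m-q/m|\le2(|\widehat q-q|+|\widehat m-m|)/m .$$

As $\widehat q\ge0$, (A.14) and (A.15) give $(\widehat\alpha/\alpha-1)1_{\mathcal E}=O_*(\varepsilon)$.

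For the complement, (A.14) gives

$$1_{\mathcal E^c}\le\{2|\widehat m-m|/(m\overline m)\}^4=O_*(N^{-2}).$$

We always have $0<\widehat\alpha/\alpha\le C\overline m/(1-\widehat m)$. It is therefore enough to show that $\overline m/(1-\widehat m)=O_*(N)$. Equation (3.3) and $k_i/\widehat\tau\le N$ imply that

$$1-\widehat m=\frac{\lambda}{(1+\widetilde\gamma)N}\sum_i\frac{(k_i/\widehat\tau-1)^2}{k_i/\widehat\tau+\widetilde\gamma}\ \ge\ \frac{\|K-\widehat\tau I\|_F^2}{CN^2\widehat\tau^2}\ \ge\ \frac{\|Y_1Y_2^{\mathrm T}\|_F^2}{CN^4\widehat\tau^2},$$

where $Y_1$ and $Y_2$ are disjoint blocks of $n=\lfloor N/2\rfloor$ rows of $Y$.

Given $Y_1$, the variable $\|Y_1Y_2^{\mathrm T}\|_F^2$ is a weighted sum of $\chi_n^2$ variables with total weight $\mathrm{tr}\,(Y_1\Sigma Y_1^{\mathrm T})$. That total weight is itself such a sum, with total weight $\mathrm{tr}\,\Sigma^2$. Applying Jensen's inequality twice, as in (A.11), we get

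$$\|Y_1Y_2^{\mathrm T}\|_F^{-2}=O_*\big(1/(N^2\,\mathrm{tr}\,\Sigma^2)\big).$$

Since $\overline m\le\mathrm{tr}\,\Sigma^2/N$, the required bound follows. We conclude that $\widehat\alpha/\alpha=1+O_*(\varepsilon)$.

**Step 5: Conclusion.** Let $\Omega_0=\alpha(S+\gamma I)^{-1}$. The positive definite matrices $\widehat\Omega$ and $\Omega_0$ have the same eigenvectors. All ratios of corresponding eigenvalues lie between $\widehat\alpha/\alpha$ and $\widehat\alpha\gamma/(\alpha\widehat\gamma)$. Hence

$$\mathrm{tr}\,(\widehat\Omega^j\Sigma^j)=\{1+O_*(\varepsilon)\}\,\mathrm{tr}\,(\Omega_0^j\Sigma^j),\qquad j=1,2.$$

By (A.8) and (A.9), both traces on the right are $O_*(Ng(\lambda))$. Taking expectations and using Lemma 1, we obtain $G(\widehat\Omega)=Ng(\lambda)\{1+O(\varepsilon)\}$. Since $\widehat\Omega$ is equivariant, Lemma 2 and Theorem 1 give (1.2). $\square$

### A.4 Proof of Theorem 3

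By rescaling, assume that $y\int t\,dH(t)=1$, and take a sequence of covariance matrices with $\tau=1$. Then $d\sigma(t)=yt\,dH(t)$ is a probability measure. In this section $m$, $q$ and $g$ denote their limits, so that

$$m(\lambda)=\int\frac{\lambda}{t+\lambda}\,d\sigma(t),\qquad q(\lambda)=\int\frac{\lambda t}{(t+\lambda)^2}\,d\sigma(t).$$

By continuity, every $\gamma>0$ equals $\lambda-m(\lambda)$ for some $\lambda$. Put $\rho_\lambda(x)=\gamma/(x+\gamma)$. Lemma 1 and (2.2) give

$$y\int\rho_\lambda\delta\,dF=m,\qquad y\int\rho_\lambda\phi\,dF=\lambda\overline m,\qquad y\int\rho_\lambda^2\phi\,dF=\frac{m^2}{g(\lambda)}. \tag{A.16}$$

Maximizing over the coefficient of $\rho_\lambda$, we obtain

$$y\,r^{ridge}=\sup\{g(\lambda):\lambda>m(\lambda)\}.$$

Lemma 2 gives $g(5/3)\ge(27/32)y\overline r$. Also, $g(1)=\{1-q(1)\}y\overline r$ and $q(1)\le d(1-d)$. Theorem 1 gives $r(a)\le\overline r$ for every bounded continuous $a$, and hence $r^{LW}\le\overline r$. This proves (3.5).

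For (3.6), fix $b,c>0$, put $T=b+c$, and consider for large $n$ the measure

$$\sigma^{(n)}=\frac bT\Delta_{1/n}+\Big(\frac cT-\frac1n\Big)\Delta_T+\frac1n\Delta_{n^2},$$

where $\Delta_t$ is the unit mass at $t$. It corresponds to $y=\int t^{-1}d\sigma^{(n)}>1$ and the three-point distribution $dH=d\sigma^{(n)}/(yt)$.

A constant function $\beta$ has $y\,r(\beta)=2\beta-\beta^2\int t\,d\sigma^{(n)}\le1/n$. For nonnegative functions, $r(a_1+a_2)\le r(a_1)+r(a_2)$. Thus

$$y\,r^{LR}\le y\,r^{ridge}+1/n .$$

As $n\to\infty$, uniformly on compact subsets of $(0,\infty)$,

$$m\to\frac{\lambda+b}{\lambda+T},\qquad q\to\frac{c\lambda}{(\lambda+T)^2},\qquad g\to g_0(\lambda)\equiv\frac{(\lambda+b)^2}{\lambda^2+b}\Big\{\frac1c-\frac1{(\lambda+T)^2}\Big\}.$$

Small values of $\lambda$ are excluded, because $\lambda>m(\lambda)$ implies $\lambda>b/T-1/n$. For $\lambda\ge\Lambda>1$, we have

$$g(\lambda)\le\frac1{(\lambda-1)q}\le\frac{(\Lambda+T)^2}{(c-T/n)\Lambda(\Lambda-1)}.$$

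The last expression tends to $1/c=g_0(\infty)$ as $n\to\infty$ and then $\Lambda\to\infty$. Consequently,

$$\limsup_{n\to\infty}y\,r^{LR}\le\sup_{\lambda>0}g_0(\lambda),\qquad \lim_{n\to\infty}y\,\overline r=\frac{1+b}c. \tag{A.17}$$

First take $b=1/3$ and $c=2$. With $x=3\lambda$,

$$\frac9{16}-g_0(\lambda)=\frac{(x-5)^2(x^2+8x+43)}{16(x^2+3)(x+7)^2}\ge0 .$$

By (A.17), $\limsup r^{LR}/\overline r\le(9/16)/(2/3)=27/32$. Together with (3.5), this proves the equalities in (3.6).

Next take $b=1/5$ and $c=19/5$. Then

$$\begin{aligned}
&(\lambda^2+0.2)(\lambda+4)^2\{5.17-19g_0(\lambda)\}\\
&\qquad=\lambda^2(0.17\lambda^2-0.64\lambda+0.61)+(5.944\lambda^2-17.728\lambda+14.104).
\end{aligned}$$

Both quadratics in parentheses have negative discriminant. Hence $\sup g_0\le5.17/19<0.2722$.

To bound $r^{LW}$ from below, use $a=\frac45\rho_{\lambda_1}+\frac14\rho_{\lambda_2}$ with $\lambda_1=1/15$ and $\lambda_2>1$. The value $\lambda_1$ is allowed for large $n$, because $m(\lambda_1)\to4/61<1/15$. Since $0\le\rho_\lambda\le1$, we have $a^2\le\frac{26}{25}\rho_{\lambda_1}+\frac1{16}\rho_{\lambda_2}$. By (A.16),

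$$y\,r^{LW}\ge\frac85m(\lambda_1)+\frac12m(\lambda_2)-\frac{26}{25}\lambda_1\overline m(\lambda_1)-\frac1{16}\lambda_2\overline m(\lambda_2).$$

Letting $n\to\infty$ and then $\lambda_2\to\infty$, we obtain

$$\liminf_{n\to\infty}y\,r^{LW}\ge\frac{32}{305}+\frac12-\frac{26}{25}\cdot\frac{19}{305}-\frac{19}{80}>0.3026 .$$

Since $0.2722/0.3026<9/10$, the proof is complete. $\square$
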